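# Local Hidden Markov Models Can Count but Cannot Match Brackets

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodman reduced maximum entropy models and conditional random fields (CRFs) to HMMs built on the fly, with tied parameters and non-emitting loops. We study such HMMs when they are *local*, with a fixed finite set of states per input position, arcs between neighboring positions, and a yes/no output. These are the two-way probabilistic automata. We show that no local HMM separates balanced from unbalanced bracket strings by any threshold. The same holds for two-way quantum automata with a classical head, which answers a question of Ambainis and Watrous. We also reduce local HMMs back to CRFs with hidden states, and obtain exact characterizations. With a margin, a commutative or bounded language can be decided if and only if it is semilinear, and the word problem of a finitely generated group if and only if the group is virtually abelian. Without a margin, the word problem of a finitely generated torsion-free group can be decided if and only if the group is a real matrix group.

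## 1 Introduction

Maximum entropy (maxent) models with hidden state sequences are a standard way to classify a string $h=h_1\cdots h_n$ over a finite alphabet $\Sigma$. After the hidden states are summed out, they have the form

$$P(\text{yes}|h)=\frac{A(h)}{A(h)+B(h)},\qquad A(h)=\alpha^TW(h)\beta,\quad B(h)=\alpha^TW(h)\gamma. \tag{1}$$

Here $\alpha,\beta,\gamma$ are nonnegative vectors, and $W(h)=W(h_1)\cdots W(h_n)$ is a product of nonnegative matrices. We require $A(h)+B(h)>0$ for all $h$, and call such a model a CRF.

Goodman (2002) turned maxent models into HMMs by replacing normalization with non-emitting loops. His sequence models use one subnetwork per input position, and differ in where the backward arcs lead. Returning to the entrance of the subnetwork gives a Maximum Entropy Markov Model, and returning to the start gives a CRF. This raises the question of what can be obtained from all possible wirings, and in particular whether loops can do the work of a grammar's stack.

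A *local HMM* has a finite set $Q$. On input $h$, surrounded by end markers, it has a state $(i,q)$ for each position $i$ and each $q\in Q$, and it starts in a fixed state at the left marker. From $(i,q)$ it either moves silently to a state at position $i-1$, $i$ or $i+1$, or emits yes or no and stops. The probabilities are arbitrary real numbers depending only on $q$ and the symbol at $i$. The HMM need not stop with probability 1. Arcs back to the start, and features of a bounded window of the input, can be simulated by enlarging $Q$.

The HMM *decides* a language $L$ if $L$ or its complement equals $\{h:P(\text{yes}|h)>\theta\}$ for some $0<\theta<1$. It decides $L$ *with a margin* if, in addition, $P(\text{yes}|h)$ is bounded away from $\theta$.

In automata theory, local HMMs are called two-way probabilistic automata. Without backward arcs, only regular languages are decided with a margin (Rabin, 1963). With them, $\{a^nb^n\}$ is decided with a margin (Freivalds, 1981), as are the bounded semilinear languages (Ravikumar, 1992). Palindromes are not (Dwork and Stockmeyer, 1992), and neither are nonregular one-letter languages (Kaņeps, 1991). The palindrome argument counts inequivalent prefixes, so it says nothing about brackets, which have only linearly many.

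In Section 2, we show that every local HMM is exactly a CRF. In Section 3, we prove our main result: no local HMM decides balanced brackets, even with one kind of bracket and no margin. The proof also covers quantum automata, for which Ambainis and Watrous (2002) posed the question. In Section 4, we prove the converse of Ravikumar's theorem. In Section 5, we treat languages defined by cancellation rules, including the word problems of groups. We end with a discussion of related work and of what remains open.

## 2 Reduction to CRFs

Call a function of the form $\alpha^TW(h)\beta$, with nonnegative entries, a *score*. Scores are closed under sums and products, by direct sums and Kronecker products, and any two scores can be written with the same $\alpha$ and $W$.

As an example, let $c(h)$ be the number of $a$'s minus the number of $b$'s, and take $A=4\cdot16^{c(h)}$ and $B=1$. Equation 1 gives at least $4/5$ when $c(h)\ge0$, and at most $1/5$ otherwise. So normalization, and with it a single arc back to the start, already lets a finite model count. Yakaryılmaz and Say (2010) asked whether such restarts can replace all other backward moves. They can.

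**Theorem 1** *Local HMMs and CRFs define exactly the same functions $P(\text{yes}|h)$.*

*Proof* One direction is Goodman's construction. Scale $\alpha$, the matrices, and the pair $\beta,\gamma$ so that $\alpha$ and each matrix row sum to at most 1, and $\beta+\gamma\le1$ entrywise. This leaves Equation 1 unchanged. Make a left-to-right pass with these probabilities, and send all missing probability to a state that walks back and starts again. Each pass emits yes with probability $A(h)$ and no with probability $B(h)$.

For the other direction we use the Markov chain tree theorem (Freidlin and Wentzell, 1984, Chapter 6). Consider a finite chain in which every state can reach an absorbing state. A *forest* chooses one outgoing arc at each non-absorbing state, without forming a cycle, and its weight is the product of the chosen probabilities. The theorem says that the probability of absorption at $x$ is the fraction of the total forest weight in which the start state leads to $x$.

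Call a state of the HMM *live* if it can lead to the output yes. Make the other states and the two outputs absorbing, which does not change $P(\text{yes}|h)$. A forest can then be written as an annotation of the input, recording at each position the live states and the arc chosen at each.

The following conditions involve only reachability in a graph with $|Q|$ vertices per position:

- the recorded live states are the correct ones;
- the chosen arcs form no cycle;
- the chosen arcs lead from the start to yes.

They are therefore expressible in monadic second-order logic, and can be checked by a deterministic finite automaton reading the annotated input (Büchi, 1960).

Let $W(a)_{ss'}$ be the total weight of the annotations of the letter $a$ that take this automaton from $s$ to $s'$. Absorb the end markers into $\alpha,\beta,\gamma$, so that $A$ sums the forests leading to yes and $B$ sums the remaining forests. The tree theorem gives Equation 1. ◇

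**Lemma 1** *A language $L$ is decided with a margin if and only if some CRF has $A\ge4B$ on $L$ and $B\ge4A$ outside $L$.*

*Proof* Apply Theorem 1. A margin means that the ratio of $(1-\theta)A$ to $\theta B$ is bounded away from 1. Raise both scores to a large power, and exchange them if necessary. The converse is immediate. ◇

A *count* is an integer function $c(h)$ computed by a finite automaton that has exactly one accepting path on each input, by adding integer weights on the arcs and final state of that path. The next lemma is Freivalds's method in this notation.

**Lemma 2** *Every Boolean combination of regular languages and conditions $c(h)\ge0$, where each $c$ is a count, is decided with a margin.*

*Proof* For one condition, use the scores $4\cdot16^{c(h)}$ and $1$. Regular languages are a special case. For complements, exchange the scores. For intersections, run the two restarting HMMs in turn, and answer yes if both do. This happens with probability at least $16/25$ on the intersection and at most $1/5$ elsewhere. ◇

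## 3 Brackets

Write $a$ for an opening bracket and $b$ for a closing one. We will use only the strings

$$a^n\,(b^{d_1}a^{d_1})\cdots(b^{d_N}a^{d_N})\,b^n,\qquad n,d_1,\ldots,d_N\ge1. \tag{2}$$

Such a string climbs to height $n$, makes $N$ dips, and descends. It is balanced exactly when every $d_j\le n$.

The model will represent a dip by a vector in a fixed finite-dimensional space. We can choose $n$ so that the legal and illegal dips span the same subspace. A mixture of legal dips is then also a mixture containing a small proportion of illegal ones. Over many dips, the effect of that proportion accumulates, and the two descriptions of the mixture force opposite answers.

**Lemma 3** *Let $\mathcal U$ and $\mathcal V$ be nonempty finite families of vectors that span the same real space $E$. For all sufficiently large $N$, the following holds. If a multilinear form $f$ on $E^N$ is nonnegative whenever all arguments come from $\mathcal U$, and nonpositive whenever at least one comes from $\mathcal V$ and the others from $\mathcal U$ or $\mathcal V$, then $f=0$.*

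*Proof* Let $U$ and $V$ be the sums of the two families. Since the spans agree, there is an $\epsilon>0$ such that $U+\epsilon V$ is a nonnegative combination of $\mathcal U$, and $V+\epsilon U$ is a nonnegative combination of $\mathcal V$.

Let $F=f(U,\ldots,U)\ge0$, and let $F_j$ be the same value with the $j$th argument replaced by $V$. Putting $V+\epsilon U$ in position $j$ gives $F_j+\epsilon F\le0$.

Now put $U+\epsilon V$ in every position and expand. Terms containing two or more copies of $V$ are nonpositive, so

$$0\le f(U+\epsilon V,\ldots,U+\epsilon V)\le F+\epsilon\sum_{j=1}^NF_j\le(1-N\epsilon^2)F.$$

For $N>\epsilon^{-2}$ this forces $F=0$. But $F$ is the sum of the values of $f$ on $\mathcal U^N$, all of which are nonnegative. They therefore all vanish, and $\mathcal U$ spans $E$. ◇

The lemma does not require nonnegative vectors, so we can treat the quantum case at the same time. A two-way automaton with quantum and classical states, or *2QCFA*, has a classical head, finitely many classical states, and a quantum register of fixed finite dimension. The current state and symbol select a unitary operation or a measurement, and any measurement outcome may be used to choose the next move. We define "decides" as for HMMs.

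**Theorem 2** *No local HMM and no 2QCFA decides the language of balanced brackets. More generally, let $a$ and $b$ be nonempty words. Neither model decides a language that contains the string (2) exactly when all $d_j\le n$.*

*Proof* In either model, an unnormalized state at one position is a vector in a fixed space $\mathbb R^k$. It is a nonnegative vector for an HMM, and a tuple of positive semidefinite matrices, one per classical state, for a 2QCFA. These vectors form a cone spanning $\mathbb R^k$. A step of the machine acts linearly, preserves the cone, and does not increase total probability.

Consider a block of consecutive positions. The machine can enter it from either side. Summing over the time spent inside gives a linear map from entering states in $\mathbb R^{2k}$ to leaving states in $\mathbb R^{2k}$. It also gives a linear functional, the probability of emitting yes before leaving. Call the entries of this map and functional the *data* of the block. They depend only on the symbols in the block.

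Let $\psi(d)$ be the vector of all monomials of degree at most $2k$ in the data of $b^da^d$. The spaces $\operatorname{span}\{\psi(d):d\ge m\}$ decrease with $m$, so from some $m$ on they equal a fixed space $E$. Fix such an $m$, and choose $m\le n<n'$ so that each of the families

$$\mathcal U=(\psi(m),\ldots,\psi(n)),\qquad\mathcal V=(\psi(n+1),\ldots,\psi(n'))$$

spans $E$. Take $N$ as in Lemma 3. From now on, consider only the finitely many strings (2) with this $n$ and $N$, and with $m\le d_j\le n'$.

Cut such a string into $N+2$ blocks: the $N$ dips, and the two ends with their markers. Let $T$ be the linear map on $\mathbb R^{2k(N+2)}$ that takes the state on entering one block to the state on entering the next block visited. Let $s$ be the initial state, regarded as entering the first block from the left. Let $c$ be the row vector made of the blocks' yes functionals. Then $P(\text{yes}|h)=\sum_{t\ge0}cT^ts$, with nonnegative terms.

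The powers of $T$ are bounded, because $T$ preserves the cone and does not increase probability. So for $0\le z<1$ the matrix $I-zT$ is invertible, and by continuity from $z=0$ its determinant is positive. As $z$ increases to 1,

$$P_z=c(I-zT)^{-1}s$$

increases to $P(\text{yes}|h)$. Fix $z$ so close to 1 that, on each of our finitely many strings, $P_z>\theta$ if and only if $P(\text{yes}|h)>\theta$. Put

$$f=\det(I-zT)\,(P_z-\theta)=-\det\begin{pmatrix}I-zT&s\\c&\theta\end{pmatrix}.$$

The data of the $j$th dip occur in only $2k$ columns of the last matrix, and they occur affinely. Thus $f$ is a polynomial of degree at most $2k$ in the data of each dip. In other words, it is a multilinear form in $\psi(d_1),\ldots,\psi(d_N)$.

Suppose the machine decides the language. Then $f$ is positive either exactly when all $d_j\le n$, or exactly when some $d_j>n$. In the first case $f$, and in the second $-f$, is a nonzero form satisfying the hypotheses of Lemma 3. This is a contradiction. ◇

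## 4 Counting

Lemma 2 compares linear functions of counts. It might seem that real parameters could do more. Scores can grow like $n^2$ or $2^{\sqrt2\,n}$, so a CRF can compare $m$ with $n^2$ or with $\sqrt2\,n$. We now show that no language of this kind is decided with a margin.

A subset of $\mathbb N^r$ is *semilinear* if it is a Boolean combination of linear inequalities and congruences with integer coefficients. Equivalently, it is definable in Presburger arithmetic (Ginsburg and Spanier, 1966). We need two published results.

*Powers of nonnegative matrices* (Berstel and Reutenauer, 2011, Chapter 8). For every nonnegative square matrix $U$ there is a $p\ge1$ such that each entry of $U^{pm}$ is either eventually zero or asymptotic to $c\,m^e\exp(\lambda m)$, with $c>0$, $e\in\mathbb N$ and $\lambda\in\mathbb R$.

*Muchnik's criterion* (Muchnik, 2003; see also Bruyère et al., 1994, Section 8). Say that $v$ is a period of $S\subseteq\mathbb N^r$ on a cube if $m\in S\Leftrightarrow m+v\in S$ whenever both points lie in the cube. Then $S$ is semilinear provided that:

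1. every section of $S$ obtained by fixing one coordinate is semilinear;
2. there is a finite $V\subseteq\mathbb N^r\setminus\{0\}$ such that, for every $K$ and all but finitely many $n$, some $v\in V$ is a period of $S$ on $n+\{0,\ldots,K\}^r$.

**Theorem 3** *If a local HMM decides $L$ with a margin, then for any words $x_0,\ldots,x_r,u_1,\ldots,u_r$ the set*

$$S=\{n\in\mathbb N^r:\ x_0u_1^{n_1}x_1\cdots u_r^{n_r}x_r\in L\}$$

*is semilinear.*

*Proof* We use induction on $r$, the case $r=0$ being trivial. Take a CRF as in Lemma 1, and write $P(n)$ for its probability of yes on the displayed word. Thus $P\ge4/5$ on $S$, and $P\le1/5$ elsewhere.

Split $\mathbb N^r$ into residue classes, replace each $u_i$ by a power, and absorb the remainders into the $x_i$. We may then assume that $p=1$ works for every $W(u_i)$. Expanding the matrix product gives finitely many terms

$$t_j(n)=c_j\,n_1^{e_{j1}}\cdots n_r^{e_{jr}}\exp\langle\lambda_j,n\rangle,\qquad c_j>0,$$

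each assigned to $A$ or to $B$. Once all coordinates of $n$ are at least some $n_0\ge1$, each score is within a factor 1.1 of the sum of its terms. Let $\tilde P(n)$ be the share of $\sum_jt_j(n)$ assigned to $A$. Multiplying the odds of an event by $\rho$ changes its probability by at most $|\ln\rho|/4$, so $|P-\tilde P|<0.05$.

Call a set $I$ of terms *level* if there is a nonzero vector $\xi\ge0$ such that $\langle\lambda_j,\xi\rangle$ is the same for all $j\in I$. Scale $\xi$ so that its largest coordinate is 1. By Dirichlet's approximation theorem, positive integer multiples of $\xi$ come arbitrarily close to integer vectors. Hence there is a $v_I\in\mathbb N^r\setminus\{0\}$ with

$$|\langle\lambda_j-\lambda_{j'},v_I\rangle|\le0.01\qquad(j,j'\in I).$$

Let $V$ contain one such vector for each level set. Increase $n_0$ so that adding any $v\in V$ multiplies the polynomial part of each term by at most 1.01.

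We verify condition 2 on the region where all coordinates are at least $n_0$. If it fails, there are a $K$ and a sequence of points $n$ in that region, with $|n|\to\infty$, whose cubes have no period in $V$. Pass to a subsequence along which $n/|n|$ converges to some $\xi$, and each term's share of $\sum_jt_j(n)$ converges. Let $I$ be the nonempty set of terms whose limiting share is positive.

For $j,j'\in I$, the difference $\ln t_j(n)-\ln t_{j'}(n)$ is bounded. Dividing by $|n|$ gives $\langle\lambda_j-\lambda_{j'},\xi\rangle=0$. So $I$ is level.

Within the cubes, each term varies by a bounded factor. The terms outside $I$ therefore have share $o(1)$, uniformly on the cubes. In moving from $m$ to $m+v_I$, the terms in $I$ are multiplied by factors whose ratios are at most $1.01\exp(0.01)<1.03$. Hence, when both points lie in the cube,

$$|P(m+v_I)-P(m)|\le0.1+\tfrac14\ln1.03+o(1)<\tfrac35.$$

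So $v_I$ is eventually a period, a contradiction.

By induction, all sections are semilinear. Muchnik's criterion now applies to the part of $S$ in our region, translated to the origin. The rest of $S$ is a finite union of sections. ◇

A language is *commutative* if membership depends only on the letter counts, as for a bag-of-words classifier. It is *bounded* if it is contained in $u_1^*\cdots u_r^*$ for some nonempty words $u_i$. We call it semilinear if its set of letter-count vectors, or of exponent vectors, is semilinear.

**Corollary 1** *A commutative or bounded language is decided with a margin by a local HMM if and only if it is semilinear.*

*Proof* Necessity is Theorem 3. Sufficiency follows from Lemma 2, since congruence conditions on counts are regular. In the bounded case, use the factorization with the lexicographically greatest exponent vector. Its cut points are definable in monadic second-order logic, so an automaton can guess and check them along a unique path. The exponents are therefore counts. ◇

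For instance, none of $\{a^nb^{n^2}\}$, $\{a^nb^{2^n}\}$ and $\{a^nb^m:m\le\sqrt2\,n\}$ is decided with a margin.

## 5 Cancellation

A bracket string is balanced when it can be erased by the rule $ab=1$. If we also allow $ba=1$, we get the strings with equally many $a$'s and $b$'s, which Lemma 2 handles. We now consider arbitrary rules.

Let the letters stand for generators of a monoid $M$, write $[w]$ for the value of a word $w$, and put

$$L_M=\{w:[w]=1\}.$$

Let $G$ be the group of invertible elements of $M$. When $M=G$, the language $L_M$ is the word problem of $G$. Say that cancellation is *two-sided* if $xy=1$ implies $yx=1$ in $M$.

**Lemma 4** *If a local HMM decides $L_M$, then cancellation is two-sided.*

*Proof* Suppose words $a,b$ have $[ab]=1\ne[ba]$. The string (2) has value $[b^ja^j]$, where $j=\max(0,\max_id_i-n)$. For $j\ge1$ this is not 1, since otherwise $[b]$ would have both a left and a right inverse, giving $[ba]=1$. So Theorem 2 applies. ◇

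When cancellation is two-sided, every factor of an invertible element is invertible. The words with values in $G$ are then exactly the words over the set $\Sigma_0$ of invertible letters. In particular, $G$ is finitely generated.

**Theorem 4** *For a finitely generated monoid $M$, a local HMM decides $L_M$ with a margin if and only if cancellation is two-sided and $G$ is virtually abelian, that is, has an abelian subgroup of finite index.*

*Proof* Suppose the conditions hold. Then $G$ has a finite-index subgroup $H\cong\mathbb Z^s$. Choose right coset representatives, including 1. For a representative $t$ and a letter $a\in\Sigma_0$, write $t[a]=zt'$, with $z\in H$ and $t'$ a representative. A finite automaton can follow $t$, and the coordinates of the sum of the $z$'s are counts. A word is in $L_M$ exactly when it lies in $\Sigma_0^*$, ends at $t=1$, and has all these counts zero. Lemma 2 applies.

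For the converse, cancellation is two-sided by Lemma 4. Take a CRF as in Lemma 1, with $d\times d$ matrices, and consider only words over $\Sigma_0$.

We first find the subgroup. Let $\pi(w)$ be the Boolean matrix marking the nonzero entries of $W(w)$. These patterns form a finite monoid $\Pi$. Take a word whose pattern lies in the minimal ideal of $\Pi$, append a word of inverse value, and raise the result to a suitable power. This gives a word $u$ with $[u]=1$, whose pattern $E$ is an idempotent in the minimal ideal. By the standard structure theorem for that ideal, $\Gamma=E\Pi E$ is a finite group with identity $E$.

The pairs $([w],\pi(w))$, for $w\in u\Sigma_0^*u$, form a subsemigroup of $G\times\Gamma$ that projects onto $G$. It is a subgroup: if $w'\in u\Sigma_0^*u$ has value $[w]^{-1}$, then $(w')^{|\Gamma|}w^{|\Gamma|-1}$ has both the inverse value and the inverse pattern. Hence

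$$H=\{[w]:w\in u\Sigma_0^*u,\ \pi(w)=E\}$$

is a subgroup of finite index in $G$.

It remains to show that $[v]$ and $[v']$ commute whenever $v$ and $v'$ have pattern $E$. Since $E$ is idempotent, it is a transitive relation. Matrices with pattern $E$ are therefore block triangular, and each diagonal block is either strictly positive or a single zero.

Put $X=u^mvu^m$ and $Y=u^mv'u^m$. On a positive diagonal block, let $U,V,V'$ be the restrictions of $W(u),W(v),W(v')$. Perron's theorem gives $U^m/\lambda^m\to r\ell^T$, with $r,\ell>0$ and $\ell^Tr=1$. After division by $\lambda^{4m}$, the corresponding blocks of $W(XY)$ and $W(YX)$ both tend to the positive matrix

$$(\ell^TVr)(\ell^TV'r)\,r\ell^T.$$

Fix $m$ so that all their diagonal blocks agree entrywise within a factor 1.1.

Write $S=W(XY)=D+O$ and $S'=W(YX)=D'+O'$, separating the diagonal blocks from the rest. Both matrices have pattern $E$, so $O'\le\kappa O$ for some $\kappa\ge1$. Here and below, matrix inequalities are entrywise. A path changes blocks fewer than $d$ times, so for every $N$,

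$$\sum_{j=0}^{N-1}S^jOS^{N-1-j}\le d\,S^N.$$

In each of the $d^2$ entries, at most $10\kappa d$ of the summands exceed $S^N/(10\kappa)$. Taking $N>10\kappa d^3$, we find a $j$ with $S^jOS^{N-1-j}\le S^N/(10\kappa)$. For this $j$,

$$\tfrac{0.9}{1.1}\,S^N\le S^jS'S^{N-1-j}\le1.2\,S^N.$$

Thus the words $w=(XY)^N$ and $w'=(XY)^j\,YX\,(XY)^{N-1-j}$ have matrices within a factor 2 of each other. Choose $y$ with $[wy]=1$. Then

$$A(w'y)\ge\tfrac12A(wy)\ge2B(wy)\ge B(w'y),$$

so $w'y\in L_M$ as well, and $[w']=[w]$. Cancelling in $G$ and using $[u]=1$ gives $[v][v']=[v'][v]$. ◇

Without a margin, more groups are possible, since a weighted automaton can multiply matrices. Lemma 3 shows that for torsion-free groups this is the only gain.

**Theorem 5** *Let $M$ be a finitely generated monoid whose group $G$ is torsion-free. A local HMM decides $L_M$ if and only if cancellation is two-sided and $G$ is isomorphic to a group of real matrices.*

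*Proof* Sufficiency is the familiar matrix test (compare Lipton and Zalcstein, 1977). Represent $G$ faithfully, send the letters outside $\Sigma_0$ to the zero matrix, and let $R(h)$ be the product along $h$. The sum of the squared entries of $R(h)-I$ is positive exactly outside $L_M$. It is computed by a weighted automaton with real weights. Doubling the states to track signs expresses it as a difference $A-B$ of scores. Add 1 to both, and apply Theorem 1 with $\theta=1/2$.

For necessity, cancellation is two-sided by Lemma 4. By Theorem 1, one of the functions $\pm((1-\theta)A-\theta B)$ is nonnegative on $L_M$ and nonpositive outside it, with one of these inequalities strict throughout. Write this function as $\alpha^TW(h)\delta$.

Choose $u\in\Sigma_0^*$ so that $W(u)$ has minimal rank. By appending a word of inverse value, we may assume $[u]=1$. For $w\in u\Sigma_0^*u$, the matrix $W(w)$ maps the image of $W(u)$ into itself. By minimality of the rank, its restriction $\rho(w)$ to that image is invertible. We have $\rho(ww')=\rho(w)\rho(w')$.

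In the complex general linear group, let $\mathbf G$ be the Zariski closure of all the $\rho(w)$, and $\mathbf N$ the closure of those with $[w]=1$. Both are groups, since the closure of a nonempty subsemig of an algebraic group is a subgroup.

For each $w$, choose $\bar w\in u\Sigma_0^*u$ of inverse value. Then $\rho(w)\mathbf N\rho(\bar w)\subseteq\mathbf N$ and $\rho(w)\rho(\bar w)\in\mathbf N$. It follows that $\mathbf N$ is normal in $\mathbf G$, and that $[w]\mapsto\rho(w)\mathbf N$ is a well-defined homomorphism from $G$ to $\mathbf G/\mathbf N$. The quotient of a linear algebraic group by a closed normal subgroup is linear (Borel, 1991, Theorem 6.8), and complex matrix groups are also real matrix groups. So it suffices to show that this homomorphism is injective.

Suppose $g\ne1$ lies in its kernel. The matrices $\rho(w)$ with $[w]=g$ then lie in $\mathbf N$. They include a translate of the matrices with $[w]=1$, so they too are dense in $\mathbf N$. The two sets of real matrices therefore have the same span. Choose finite spanning families $\mathcal U$ from words of value 1, and $\mathcal V$ from words of value $g$.

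A product of these words with $j$ factors of the second kind has value $g^j$, which is 1 only when $j=0$. Thus, for every $N\ge1$,

$$(X_1,\ldots,X_N)\mapsto\alpha^TX_1\cdots X_NW(u)\delta$$

is a nonzero multilinear form satisfying the hypotheses of Lemma 3. This is a contradiction. ◇

## 6 Discussion

It is instructive to compare the forward algorithm with the Viterbi algorithm. Give the answer yes a single path of weight 4. Give the answer no one path of weight $16^{-c}$ for each prefix of height $c$, and one of weight $16^{c}$ for the final height $c$. The best no path has weight 1 on balanced strings and at least 16 on all others, so best-path decoding does match brackets. Summing would also work if the constants could grow with the length of the input. Theorem 2 says that no choice of wiring succeeds when paths are summed and the parameters are tied across all lengths.

Several earlier results are close to our tools. Kaņeps (1989) showed that two-way and one-way probabilistic automata have the same threshold languages. His reduction cannot preserve margins, whereas Theorem 1 preserves the probabilities themselves. Dwork and Stockmeyer (1992) already used the tree theorem for these automata, to bound the effect of perturbations. Azeraf, Monfrini and Pieczynski (2021) relate linear-chain CRFs to HMMs without non-emitting loops.

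Using linear dependence to rule out a threshold representation goes back at least to Nasu and Honda (1971), who constructed a different context-free example. Lemma 3 applies such dependences at many positions simultaneously. The analogue of Theorem 4 for nondeterministic blind counter automata is due to Elder, Kambites and Ostheimer (2008). Our exchange of $XY$ and $YX$ inside a long word resembles the identities known for triangular max-plus matrices (Izhakian, 2014).

We have not characterized all languages decided by local HMMs. Which deterministic context-free languages are decided with a margin? Does Theorem 5 hold for groups with torsion? What changes when the model may revisit a marked position? The results here concern a fixed number of states per position, and for that setting they locate the limit of Goodman's construction: all wirings of the loops give hidden-state CRFs, and none of them can replace a stack.
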